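# Risk-Curve Fitting for Minimax-Optimal Temporal Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Domain Generalization (TDG) asks for a model that is accurate at times from which no data has been seen. The generalization theorem for Time-sensitive Weight Averaging (TWA) has a sampling error of order $m^{-1/4}$ for $m$ samples, along with terms that do not vanish as $m$ grows. We show that its assumptions allow much more, because they force every risk curve to solve a delay equation. We propose **R**isk-**C**urve **F**itting (**RCF**), which estimates the future risk of all selectors at once with error
$$O\Big((1+T_{\mathcal F}/T_{\mathcal P})\sqrt{(v+\ln(1/\delta))/m}\Big)$$
and no other term. Here $v$ is the VC-dimension of the averaged models, and $T_{\mathcal P},T_{\mathcal F}$ are the lengths of the past and future. The result holds when the lag in the smoothness assumption is bounded away from $T_{\mathcal P}$, and we prove a matching lower bound. The lag may even be unknown: the rate is unchanged if it is bounded away from $T_{\mathcal P}/2$ from below, while consistent learning is impossible if it may exceed $T_{\mathcal P}/2$. We also find the minimax rate under the weaker condition that the TWA proof actually uses, and we extend the $m^{-1/2}$ rate to periodic and Markovian shifts with unknown dynamics.

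## 1 Introduction

TDG methods use past changes in a distribution to prepare for future ones. TWA (Anonymous) does so with a selector $\phi$, which maps a timestamp to coefficients for averaging $K$ model snapshots. Its analysis assumes bounds $\eta$ on the speed of the shift and $\rho$ on the change of its velocity, measured with a lag $\tau$. Theorem 1 of that paper has the form
$$\begin{aligned}\mathcal E_{D_{\mathcal F}}(\phi)\le{}&\text{robust empirical risk}+\text{oracle gap}+\hat d_{\Phi\Gamma\Phi}+\tfrac23\rho T_{\mathcal F}^2\\&+\tilde O\bigg(\Big(1+\frac{T_{\mathcal F}}\tau\Big)\Big(\frac{\eta T_{\mathcal P}}{\sqrt m}+\frac{\sqrt{v_e}}{m^{1/4}}\Big)+\frac{\sqrt{\max_jv_j+\ln N}}{m^{1/4}}\bigg).\end{aligned}\tag{1}$$
Here $\hat d_{\Phi\Gamma\Phi}$ measures the complexity of the selector class, $v_e$ and $v_j$ are VC-dimensions, and $\ln N$ grows linearly with the number of network parameters.

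This bound has three limitations. Its rate is slow. It does not approach the true risk as data accumulates. Finally, its oracle gap depends on the future distribution and cannot be evaluated from the sample. We remove all three under the same assumptions, by replacing the past empirical risk with a fitted forecast.

We contribute the following:

- **An optimal replacement for (1).** We prove a two-sided bound of order $m^{-1/2}$ for all measurable selectors (Theorem 1), with a matching lower bound for every binary hypothesis class (Theorem 3).
- **The threshold for an unknown lag.** Not knowing $\tau$ costs only a constant factor below $T_{\mathcal P}/2$ and rules out consistency above it (Theorems 1 and 3).
- **The optimal rate under a weaker assumption.** The proof of (1) uses its velocity condition at one time only. Under that weaker hypothesis, the optimal sampling error is of order $m^{-1/3}$, and we find the dependence on every parameter (Theorems 2 and 3).
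- **Other kinds of shift.** The $m^{-1/2}$ rate extends to an infinite-dimensional family of unknown linear laws, and the error grows only linearly under misspecification (Theorem 4).

## 2 Related Work

**Temporal Domain Generalization.** Our starting point and nearest predecessor is the TWA analysis, whose setting and notation we keep. Temporal Experts Averaging (Liu et al., 2025) later studied weight averaging through a bias-variance-covariance-locality decomposition. Other TDG bounds (Wang et al., 2022; Yu et al., 2025) contain a term for the error of the learned dynamics. We bound the entire error by a quantity that tends to zero with $m$.

**Learning under Drift.** With drift $\Delta$ per sample, the optimal excess risk is of order $(v\Delta)^{1/3}$ (Barve & Long, 1997; Long, 1999; see also Mohri & Muñoz Medina, 2012). Mazzetto & Upfal (2023) adapt to unknown drift, and Baby et al. (2025) use wavelets to exploit smoother trends at the last observed time. Brock & Nagler (2026a;b) obtain fast rates for weighted risk minimization under curvature conditions, with a separate drift term.

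These works do not make the velocity assumption of TWA. In our setting, the classical rate gives $(v\eta T_{\mathcal P}/m)^{1/3}$, plus $\eta T_{\mathcal F}$ to reach the future. Theorem 1 improves the exponent and removes the second term. Kim (2026) finds minimax rates for predicting future distributions in Wasserstein distance, where bounded acceleration leaves an error quadratic in the horizon. Our lower bound for the term $\rho T_{\mathcal F}^2$ uses the same kind of perturbation.

**Adaptive Filtering and Minimum Distance.** Recovery of a signal obeying an unknown linear recurrence is studied by Juditsky & Nemirovski (2009), Harchaoui et al. (2018) and Ostrovskii (2024). They treat one signal in Gaussian noise, and their bounds carry logarithmic factors. We borrow their view of a linear law as a reproducing filter, and we compare two filters through their convolution, as in Goldenshluger & Lepski (2008). Minimum-distance estimation and its robustness go back to Wolfowitz (1957) and Donoho & Liu (1988).

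For one lag, our delay equation reduces to a classical renewal equation (Feller, 1971). The new analytic step is a stability inequality for *two different lags* that stays uniform as either lag tends to zero. Its threshold resembles the periodicity theorem of Fine & Wilf (1965).

## 3 Risk-Curve Fitting for Temporal Domain Generalization

Data at time $t$ come from $\sum_{h=1}^HD(x,y|h)\,p_h(t)$, where the components and the mixing vector $p(t):=D(\cdot|t)$ are unknown. Time is uniform on $[0,T_{\mathcal P}]$ under $D_{\mathcal P}$ and uniform on $[T_{\mathcal P},T]$ under $D_{\mathcal F}$, where $T:=T_{\mathcal P}+T_{\mathcal F}$. We observe $m$ past samples $(x_i,t_i,y_i)$.

For a lag $0<\tau\le T_{\mathcal P}$, the assumptions of TWA (its Eqs. 6 and 7) are
$$\|p(t')-p(t)\|_1\le\eta(t'-t)\qquad(0\le t<t'\le T),\tag{A1}$$
$$\Big\|\frac{p(t')-p(t)}{t'-t}-\frac{p(t)-p(t-\tau)}\tau\Big\|_1\le\rho(t'-t)\qquad(\tau\le t<t'\le T).\tag{A2}$$
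They are stated there for all times, and we need them only inside $[0,T]$. We write (A2′) for (A2) restricted to $t=T_{\mathcal P}$.

For coefficients $\mu$ in the simplex $\Delta_K$, let $\zeta_\mu(t)$ be the 0-1 risk of the averaged model $\theta_{1:K}*\mu$ at time $t$, and let $l_i(\mu)$ be its loss on sample $i$. The future risk of a selector and the future oracle risk are
$$\mathcal E_{D_{\mathcal F}}(\phi):=E_{t\sim D_{\mathcal F}}[\zeta_{\phi(t)}(t)],\qquad\lambda^*_{D_{\mathcal F}}:=E_{t\sim D_{\mathcal F}}\big[\inf_\mu\zeta_\mu(t)\big].$$
We call their difference the *excess risk*.

### 3.1 From Smooth Shift to a Delay Equation

Letting $t'\downarrow t$ in (A2) shows that the current velocity *equals* the average velocity over the preceding interval of length $\tau$. Define
$$A_\tau f(t):=\frac1\tau\int_{t-\tau}^tf(s)\,ds,\qquad\mathcal V_\tau:=\{f\in C[0,\infty):f-A_\tau f\text{ is constant on }[\tau,\infty)\}.$$
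Every risk curve extends to a member of $\mathcal V_\tau$ (Lemma 1). This space is infinite-dimensional, since $f$ is free on $[0,\tau]$. It excludes $t^2$, however, so (A2) is not implied by a bound on the second derivative. For this reason we also analyze weaker conditions in Theorems 2 and 4.

### 3.2 Fitting and Extrapolating Risk Curves

Given a family of curves $\mathcal V$, we measure the fit of $f\in\mathcal V$ by
$$\operatorname{dist}_\mu(f):=\sup_{0\le s\le T_{\mathcal P}}\Big|\frac1m\sum_{i:t_i\le s}l_i(\mu)-\frac1{T_{\mathcal P}}\int_0^sf\Big|.$$
RCF has three steps.

1. For each $\mu$, choose $\hat f_\mu\in\mathcal V$ that minimizes $\operatorname{dist}_\mu$ to within $1/m$.
2. For $t\ge T_{\mathcal P}$, let $\hat\zeta_\mu(t)$ be $\hat f_\mu(t)$ clipped to the interval $\hat f_\mu(T_{\mathcal P})\pm\eta(t-T_{\mathcal P})$. Omit the clipping if $\eta$ is unknown.
3. Report $\hat{\mathcal E}_{D_{\mathcal F}}(\phi):=E_{t\sim D_{\mathcal F}}[\hat\zeta_{\phi(t)}(t)]$, and select $\hat\phi(t)\in\arg\min_\mu\hat\zeta_\mu(t)$.

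We use the same fit for coefficients with the same loss vector. There are then finitely many fitted curves, so $\hat\phi$ exists and can be chosen measurably.

### 3.3 Theoretical Analysis of RCF

Let $v_e$ be the VC-dimension of the convex hull of the snapshots, and put $v:=\max(1,v_e)$. Define
$$\varepsilon:=\sqrt{\frac{v+\ln(1/\delta)}m},\qquad r:=\varepsilon+\min\Big\{\eta T_{\mathcal F},\ \varepsilon\frac{T_{\mathcal F}}{T_{\mathcal P}}\Big\}.$$
Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *Assume (A1) and (A2), and run RCF in one of two ways:*

- *(a) Known lag: $\mathcal V=\mathcal V_\tau$, where $g:=1-\tau/T_{\mathcal P}>0$.*
- *(b) Unknown lag: $\mathcal V=\bigcup_{0<\tau'\le\bar\tau}\mathcal V_{\tau'}$, where $\tau\le\bar\tau$ and $g:=1-2\bar\tau/T_{\mathcal P}>0$.*

*With probability at least $1-\delta$, every measurable selector $\phi$ satisfies*
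$$\big|\mathcal E_{D_{\mathcal F}}(\phi)-\hat{\mathcal E}_{D_{\mathcal F}}(\phi)\big|\le Cg^{-2}r,\tag{2}$$
*and the selector $\hat\phi$ satisfies*
$$\mathcal E_{D_{\mathcal F}}(\hat\phi)\le\lambda^*_{D_{\mathcal F}}+2Cg^{-2}r.\tag{3}$$
*Without clipping, both bounds hold with $(1+T_{\mathcal F}/T_{\mathcal P})\varepsilon$ in place of $r$.*

Bound (2) applies in particular to the selector trained by TWA. Since it is two-sided, the certificate $\hat{\mathcal E}_{D_{\mathcal F}}(\phi)+Cg^{-2}r$ exceeds the true future risk by at most $2Cg^{-2}r$. The oracle gap, temporal complexity, covering number and $\rho$ have all disappeared, and $T_{\mathcal F}/\tau$ has become $T_{\mathcal F}/T_{\mathcal P}$. Without clipping, version (b) uses none of $\eta,\rho,\tau,H,v,\delta$.

Table 1 collects our minimax results. Its last row uses
$$\bar\varepsilon:=\varepsilon+(\eta T_{\mathcal P}\varepsilon^2)^{1/3},\qquad\bar r:=\bar\varepsilon+\min\Big\{\eta T_{\mathcal F},\ \bar\varepsilon\frac{T_{\mathcal F}}\tau+\rho T_{\mathcal F}^2\Big\}.$$

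*Table 1: Minimax excess risk under (A1), for binary labels and fixed $g>0$.*

| Velocity condition | Lag | Minimax excess risk | Theorems |
|---|---|---|---|
| (A2) | known, $\tau\le(1-g)T_{\mathcal P}$ | $\Theta(\min\{1,r\})$ | 1, 3 |
| (A2) | unknown, $\tau\le(1-g)T_{\mathcal P}/2$ | $\Theta(\min\{1,r\})$ | 1, 3 |
| (A2), with $\eta,\rho>0$ | unknown, may exceed $T_{\mathcal P}/2$ | does not tend to $0$ | 3 |
| (A2′) | known, any $\tau\le T_{\mathcal P}$ | $\Theta(\min\{1,\bar r\})$ | 2, 3 |

## 4 Conclusion

Under the assumptions of TWA, with the lag bounded away from $T_{\mathcal P}$, generalizing over a horizon as long as the past is statistically as easy as learning without any shift. This remains true for an unknown lag up to the threshold $T_{\mathcal P}/2$. If the velocity condition holds only at the cutoff, a cube-root rate and a nonvanishing term are both unavoidable.

**Limitations.** Our results are statistical, and we make no claim about running time or benchmark accuracy. We have not optimized the dependence on $g$. The exact rates under (A2) in the boundary cases $\tau=T_{\mathcal P}$ and $\bar\tau=T_{\mathcal P}/2$ remain open, although Theorem 2(b) gives $O(m^{-1/3})$ in the first.

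## References

Anonymous. Time-sensitive weight averaging for practical temporal domain generalization. Manuscript under double-blind review.

D. Baby, Y. Tang, H. D. Nguyen, Y.-X. Wang, and R. Pyati. Adaptive estimation and learning under temporal distribution shift. *ICML*, 2025.

R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026a.

T. Brock and T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026b.

D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

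N. Fine and H. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 1965.

A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 2008.

Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028, 2018.

A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 2009.

M. Kim. Predicting future distributions by time-weighted matching. arXiv:2606.07325, 2026.

A. Liu et al. Scaling up temporal domain generalization via temporal experts averaging. arXiv:2509.26045, 2025.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

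M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. Wang et al. Evolving domain generalization. arXiv:2206.00047, 2022.

J. Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 1957.

E. Yu et al. Learning robust spectral dynamics for temporal domain generalization. arXiv:2505.12585, 2025.

## A Theoretical Analysis of RCF

Sec. A.1 fixes conventions. Sec. A.2 proves the lemmas: Lemmas 1–5 show that curves which are close in the past remain close in the future, and Lemmas 6–8 supply the statistical estimates. Secs. A.3–A.6 prove the four theorems.

### A.1 Definitions and Assumptions

#### A.1.1 Data Distribution

The samples are independent. Given $t_i$, the pair $(x_i,y_i)$ follows the mixture at time $t_i$. The average of the laws of $t_1,\dots,t_m$ is uniform on $[0,T_{\mathcal P}]$. This covers both i.i.d. sampling and the equally filled time-bins of the TWA analysis.

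The snapshots are fixed independently of the sample, as the VC argument for (1) also requires. If they are trained on the sample, our upper bounds hold with $v_e$ replaced by the VC-dimension of any fixed class containing their convex hull. For more than two labels, $v_e$ means the VC-dimension of the loss class. The usual measurability conventions for VC classes apply.

In all proofs we rescale time so that $T_{\mathcal P}=1$. This leaves $g,r,\bar\varepsilon$ and $\bar r$ unchanged.

#### A.1.2 Loss and Risk Terms

We abbreviate expectations over past and future time by $E_{\mathcal P}$ and $E_{\mathcal F}$, and use the following notation.

- $G(\mu)\in[0,1]^H$ lists the risks of $\mu$ on the components, so $\zeta_\mu(t)=G(\mu)\cdot p(t)$. Under (A1), $\zeta_\mu$ is $\eta$-Lipschitz.
- $\|f\|_*:=\sup_{0\le s\le1}|\int_0^sf|$.
- The *uniform error* of a forecast $\hat\zeta$ is $U:=E_{\mathcal F}\sup_\mu|\hat\zeta_\mu(t)-\zeta_\mu(t)|$.

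For any forecast, Step 3 of RCF gives
$$\sup_\phi\big|\mathcal E_{D_{\mathcal F}}(\phi)-\hat{\mathcal E}_{D_{\mathcal F}}(\phi)\big|\le U,\qquad\mathcal E_{D_{\mathcal F}}(\hat\phi)-\lambda^*_{D_{\mathcal F}}\le2U.\tag{4}$$
Both follow by making the comparison at each $t$ and averaging.

We use the standard VC inequality obtained from symmetrization, chaining and bounded differences (Boucheron et al., 2013, Chs. 6, 11, 13). Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed, and let $\mathcal C$ have VC-dimension at most $u\ge1$. With probability at least $1-\delta$,
$$\sup_{S\in\mathcal C}\Big|\frac1n\sum_i\big(\mathbf 1\{Z_i\in S\}-\Pr(Z_i\in S)\big)\Big|\le C\sqrt{\frac{u+\ln(1/\delta)}n}.\tag{5}$$

#### A.1.3 Averaging Operators

Write $\operatorname{osc}_Jf:=\sup_Jf-\inf_Jf$ and $\alpha:=2/3$. Call $R$ *$\tau$-harmonic from $a$* if $R\in C^1[a,\infty)$ and $R=A_\tau R$ on $[a+\tau,\infty)$. Define the triangular average
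$$W_\tau f(t):=\int_0^\tau\frac{2(\tau-s)}{\tau^2}f(t-s)\,ds.$$
Its weight is a probability density with mean $\tau/3$. The operators $A_\tau$ and $W_\tau$ are convolutions, so they commute across all lags wherever the compositions are defined. Differentiation gives
$$(A_\tau f)'(t)=\frac{f(t)-f(t-\tau)}\tau,\qquad(W_\tau f)'=\frac2\tau(f-A_\tau f).\tag{6}$$

### A.2 Lemmas

We first identify the curves allowed by the assumptions.

**Lemma 1.** *Under (A1) and (A2), every $\zeta_\mu$ is the restriction to $[0,T]$ of a member of $\mathcal V_\tau$.*

*Proof.* Take the inner product of the vector in (A2) with $G(\mu)$ and let $t'\downarrow t$. The right derivative of $f:=\zeta_\mu$ at each $t\in[\tau,T)$ equals $(f(t)-f(t-\tau))/\tau$. By (6), the Lipschitz function $f-A_\tau f$ has derivative zero almost everywhere on $[\tau,T]$, so it is constant there. Extend $f$ beyond $T$ by solving $f'(t)=(f(t)-f(t-\tau))/\tau$. On each successive interval of length $\tau$ this is a linear ordinary differential equation. □

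**Lemma 2.** *Let $f\in\mathcal V_\tau$ and $F(t):=\int_0^tf$. Then $F=P+R$, where $P$ is a polynomial of degree at most two and $R$ is $\tau$-harmonic from $0$. Moreover, $W_\tau R$ is constant on $[\tau,\infty)$.*

*Proof.* On $[\tau,\infty)$ we have $(F-A_\tau F)'=f-A_\tau f$, so $F-A_\tau F$ is affine there. Every polynomial $P$ of degree at most two satisfies
$$(P-A_\tau P)(t)=\frac\tau2P'(t-\tau/3).\tag{7}$$
We can therefore choose $P$ with $P-A_\tau P=F-A_\tau F$ on $[\tau,\infty)$. Put $R:=F-P$. The last claim follows from (6). □

Next, a Doeblin-type argument shows that averaging contracts oscillations.

**Lemma 3.** *(i) If $R$ is continuous on $[s-\tau,s+\tau]$ and $|R-A_\tau R|\le q$ on $[s,s+\tau]$, then*
$$\operatorname{osc}_{[s,s+\tau]}R\le\alpha\operatorname{osc}_{[s-\tau,s]}R+6q.$$
*(ii) If $R$ is $\tau$-harmonic from $a$ and $\operatorname{osc}_{[a,a+\tau]}R\le\Omega$, then for integers $j\ge0$ and times $t\ge a+\tau$,*
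$$\operatorname{osc}_{[a+j\tau,\infty)}R\le\alpha^j\Omega,\qquad|R'(t)|\le\frac{3\Omega}{t-a}.$$

*Proof.* (i) Translate and rescale so that $s=0$ and $\tau=1$. Put $S:=A_1R$ and $Q:=R-S$. On $[0,1]$ we have $S'(x)=S(x)+Q(x)-R(x-1)$, with $S(0)=\int_0^1R(y-1)\,dy$. Solving this equation gives
$$R(x)=\int_0^1\kappa(x,y)R(y-1)\,dy+Q(x)+\int_0^xe^{x-y}Q(y)\,dy,\tag{8}$$
where $\kappa(x,y):=e^x-e^{x-y}\mathbf 1\{y\le x\}$.

For each $x$, the function $\kappa(x,\cdot)$ integrates to one and is at least $1-e^{-y}$. This common lower bound has integral $1/e$, and its contribution to (8) does not depend on $x$. The rest of the kernel is nonnegative with mass $1-1/e\le\alpha$. Hence the first integral has oscillation at most $\alpha\operatorname{osc}_{[-1,0]}R$. The terms involving $Q$ have total absolute value at most $eq\le3q$, which proves (i).

(ii) When $Q=0$, Eq. (8) also shows that the range of $R$ on each block of length $\tau$ lies inside its range on the previous block. Iterating (i) gives the first bound. For the second, put $x:=(t-a)/\tau$. By (6) and the first bound,
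$$|R'(t)|=\frac{|R(t)-R(t-\tau)|}\tau\le\frac{\Omega\,x\alpha^{x-2}}{t-a}\le\frac{3\Omega}{t-a}.\qquad\square$$

The next lemma lets us handle an unknown lag. Its bound involves only the difference of the two curves, each of which may be arbitrarily large.

**Lemma 4.** *Let $\tau_1,\tau_2\le1/2$, and let $R_i$ be $\tau_i$-harmonic from $0$. Put $R:=R_1-R_2$ and $\Omega:=\operatorname{osc}_{[0,1]}R$. Then $|R'(t)|\le C\Omega$ for all $t\ge1$.*

*Proof.* By symmetry assume $\tau_1\le\tau_2$. On $[\tau_2,\infty)$ define
$$Q:=R-A_{\tau_2}R=R_1-A_{\tau_2}R_1.$$
The first expression gives $|Q|\le\Omega$ on $[\tau_2,\tau_2+\tau_1]\subseteq[0,1]$. The second shows that $Q$ is $\tau_1$-harmonic from $\tau_2$, since the averages commute. It also shows that $Q(t)\to0$ as $t\to\infty$, by Lemma 3(ii) applied to $R_1$.

Now apply Lemma 3(ii) to $Q$. Since $j\tau_2\ge\tau_2+(j-1)\tau_1$, we obtain
$$|Q|\le2\Omega\alpha^{j-1}\ \text{ on }[j\tau_2,\infty)\quad(j\ge1),\qquad|Q'(t)|\le\frac{6\Omega}{t-\tau_2}\le12\Omega\quad(t\ge1).$$

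Let $\omega_j:=\operatorname{osc}_{[(j-1)\tau_2,\,j\tau_2]}R$. Then $\omega_1\le\Omega$, and Lemma 3(i) gives $\omega_{j+1}\le\alpha\omega_j+12\Omega\alpha^{j-1}$. By induction, $\omega_j\le18j\Omega\alpha^{j-1}$.

Fix $t\ge1$ and put $j:=\lfloor t/\tau_2\rfloor$, so that $1/\tau_2\le j+1$. Then
$$|(A_{\tau_2}R)'(t)|\le\frac{\omega_j+\omega_{j+1}}{\tau_2}\le36(j+1)^2\alpha^{j-1}\Omega\le C\Omega.$$
The claim follows from $R'=(A_{\tau_2}R)'+Q'$. □

We can now control future differences by cumulative past differences.

**Lemma 5.** *Let $f_i\in\mathcal V_{\tau_i}$, $d:=f_1-f_2$, $M:=\|d\|_*$ and $t\ge1$.*

*(i) If $\tau_1,\tau_2\le(1-g)/2$ with $g\in(0,1)$, then $|d(t)|\le Cg^{-2}tM$.*

*(ii) If $\tau_1=\tau_2=\tau\in[1/4,1]$, then $|d(t)|\le Ct(M+|d(1)|)$. If also $\tau<1$, then $|d(t)|\le CtM/(1-\tau)$.*

*Proof.* Let $F(s):=\int_0^sd$, so that $|F|\le M$ on $[0,1]$.

(i) By Lemma 2, $F=P+R$, where $\deg P\le2$ and $R=R_1-R_2$ is as in Lemma 4. Put $W:=W_{\tau_1}W_{\tau_2}$. Since the factors commute, both $WR_1$ and $WR_2$ are constant on $[\tau_1+\tau_2,\infty)$. On that interval $WF$ therefore agrees with a polynomial $\Pi$ of degree at most two, and
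$$\Pi'(s)=P'(s-s_0),\qquad s_0:=(\tau_1+\tau_2)/3.$$

On $[1-g,1]$, the function $WF$ averages values of $F$ from $[0,1]$, so $|\Pi|\le M$ there. Markov's inequalities for quadratics give $|\Pi'(1)|\le8M/g$ and $|\Pi''|\le16M/g^2$. Thus, for all $s\ge0$,
$$|P'(s)|=|\Pi'(1)+(s+s_0-1)\Pi''|\le24g^{-2}M\max(1,s).$$
It follows that $\operatorname{osc}_{[0,1]}R\le2M+24g^{-2}M$. Lemma 4 gives $|R'(t)|\le Cg^{-2}M$, and $d=P'+R'$ yields the claim.

(ii) Here $d\in\mathcal V_\tau$. Let $\beta$ be the constant value of $d-A_\tau d$, and write $F=P+R$ as in Lemma 2. The affine function $F-A_\tau F$ has slope $\beta$ and absolute value at most $2M$ at time $1$. By (7),
$$|P'(s)|\le C(M+|\beta|)\max(1,s)\qquad(s\ge0).$$
Hence $\operatorname{osc}_{[0,1]}R\le C(M+|\beta|)$. Bounding $R'$ by Lemma 3(ii) gives $|d(t)|\le Ct(M+|\beta|)$.

It remains to bound $\beta$. On $[\tau,1]$ we have $|A_\tau d|\le2M/\tau\le8M$. Evaluating $\beta=d-A_\tau d$ at $1$ gives $|\beta|\le|d(1)|+8M$. If $\tau<1$, averaging it over $[\tau,1]$ gives $|\beta|\le2M/(1-\tau)+8M$. □

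We turn to sampling error. The first estimate needs no smoothness assumption.

**Lemma 6.** *With probability at least $1-\delta/2$, all $\mu\in\Delta_K$ and $f\in\mathcal V$ satisfy*
$$\operatorname{dist}_\mu(\zeta_\mu)\le C\varepsilon,\qquad\|\hat f_\mu-f\|_*\le C\varepsilon+2\|f-\zeta_\mu\|_*.$$

*Proof.* Consider the sets $\{(x,t,y):t\le s,\ (\theta_{1:K}*\mu)(x)\ne y\}$, indexed by $s$ and $\mu$. By Sauer's lemma they pick out at most $(n+1)(en/v)^v$ subsets of $n\ge v$ points. This is less than $2^n$ for $n=10v$, so their VC-dimension is below $10v$. The expected empirical frequency of such a set is $\int_0^s\zeta_\mu$, and (5) gives the first claim. For the second,
$$\|\hat f_\mu-f\|_*\le\operatorname{dist}_\mu(\hat f_\mu)+\operatorname{dist}_\mu(f)\le2\operatorname{dist}_\mu(\zeta_\mu)+2\|f-\zeta_\mu\|_*+\frac1m.\qquad\square$$

Theorem 2 also needs local estimates. Let $w:=\min\{1,(\varepsilon/\eta)^{2/3}\}$, with $w=1$ if $\eta=0$. For $s\in[0,1]$, fix an interval $J\subseteq[0,1]$ of length $w$ containing $s$. Let $z_\mu(s)$ be the average of $l_i(\mu)$ over $t_i\in J$, or zero if there are no such samples.

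**Lemma 7.** *Assume (A1) and fix $s$. With probability at least $1-\delta/2$, we have $\sup_\mu|z_\mu(s)-\zeta_\mu(s)|\le C\bar\varepsilon$.*

*Proof.* The choice of $w$ gives $\eta w+\varepsilon/\sqrt w\le2\bar\varepsilon$. If $mw<8\ln(4/\delta)$, then $\varepsilon/\sqrt w\ge1/4$ and the claim is trivial. Otherwise, Chernoff's bound shows that $J$ contains at least $mw/2$ samples with probability at least $1-\delta/4$.

Condition on such timestamps and apply (5). With probability at least $1-\delta/4$, every $z_\mu(s)$ is within $C\varepsilon/\sqrt w$ of the average of $\zeta_\mu(t_i)$ over $t_i\in J$. By (A1), that average is within $\eta w$ of $\zeta_\mu(s)$. □

The last lemma turns a time profile into a lower bound. It combines the standard Assouad and two-point methods (Tsybakov, 2009, Ch. 2). For a scalar function $q$, write $p^q:=(\frac{1+q}2,\frac{1-q}2)$. The norms in (A1) and (A2) for $p^q$ equal the corresponding absolute values for $q$.

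**Lemma 8.** *Let labels be binary, $v_e\ge1$ and $\delta\le1/16$. Suppose $q:[0,T]\to[0,\infty)$ satisfies*
$$E_{\mathcal P}q^2\le\varepsilon^2/16,\qquad\sup q\le3E_{\mathcal F}q.$$
*For every learner, possibly randomized and allowed to output any time-dependent classifier, there are two components and $\lambda\in(0,1]$ with the following property. Under mixing vector $p^{\lambda q}$, the excess risk is at least $\frac18\min\{E_{\mathcal F}q,\frac16\}$ with probability at least $\delta$.*

*Proof.* Assume $q\not\equiv0$ and take $\lambda:=\min\{1,1/(2\sup q)\}$. Then $\lambda q\le1/2$ and $E_{\mathcal F}[\lambda q]\ge\min\{E_{\mathcal F}q,1/6\}$. Rename $\lambda q$ as $q$.

Choose $n\le v$ shattered inputs $a_1,\dots,a_n$ and signs $\sigma\in\{\pm1\}^n$. Both components draw $a_j$ uniformly. The first labels it $\sigma_j$ and the second labels it $-\sigma_j$. A classifier $\psi$ then has excess risk $Z_\sigma E_{\mathcal F}q$, where
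$$Z_\sigma:=\frac{E_{\mathcal F}\big[q(t)\,\frac1n\#\{j:\psi(a_j,t)\ne\sigma_j\}\big]}{E_{\mathcal F}q}\in[0,1].$$
If two sign vectors differ in one place, their sample laws have divergence
$$\mathrm{KL}=\frac mnE_{\mathcal P}\Big[q\ln\frac{1+q}{1-q}\Big]\le\frac{3m}nE_{\mathcal P}q^2\le\frac{3(v+\ln(1/\delta))}{16n}.$$

If $v\ge\ln(1/\delta)$, take $n=v$. Then $\mathrm{KL}\le1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. For uniform $\sigma$, each prediction $\psi(a_j,t)$ therefore differs from $\sigma_j$ with probability at least $1/4$. Some $\sigma$ has $EZ_\sigma\ge1/4$, and hence $\Pr(Z_\sigma\ge1/8)\ge1/8$.

Otherwise take $n=1$. Then $Z_++Z_-=1$ and $\mathrm{KL}\le\frac12\ln(1/\delta)$. The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So for one of the signs, $\Pr(Z_\sigma\ge1/2)\ge\sqrt\delta/4\ge\delta$. □

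### A.3 Proof of Theorem 1

*Proof.* Work on the event of Lemma 6 and fix $\mu$. By Lemma 1, $\zeta_\mu$ extends to some $f\in\mathcal V$, so $\|\hat f_\mu-f\|_*\le C\varepsilon$.

In case (b), apply Lemma 5(i). In case (a), apply Lemma 5(ii) if $\tau\ge1/4$, and otherwise apply Lemma 5(i) with gap $1/2$. In every case,
$$|\hat f_\mu(t)-\zeta_\mu(t)|\le bt\quad(1\le t\le T),\qquad b:=Cg^{-2}\varepsilon.$$
Without clipping, this gives $U\le b(1+T_{\mathcal F})$.

With clipping, let $\pi$ be the projection onto the interval $\hat f_\mu(1)\pm\eta(t-1)$. By (A1) and the bound at time $1$, the value $\zeta_\mu(t)$ lies within $b$ of this interval. The projection is nonexpansive and its range has length $2\eta(t-1)$. Therefore
$$\begin{aligned}|\hat\zeta_\mu(t)-\zeta_\mu(t)|&\le|\pi(\hat f_\mu(t))-\pi(\zeta_\mu(t))|+b\\&\le\min\{bt,2\eta(t-1)\}+b\\&\le2b+\min\{b,2\eta\}(t-1).\end{aligned}$$
Thus $U\le Cg^{-2}r$, and (4) gives both conclusions. □

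### A.4 Statement and Proof of Theorem 2

We next treat the weaker condition (A2′), as well as lags close to $T_{\mathcal P}$. The forecasts below may use $\eta,\rho,\tau,v$ and $\delta$. By (4), each bound on $U$ yields analogues of (2) and (3).

**Theorem 2.** *Assume (A1). Each of the following holds with probability at least $1-\delta$.*

*(a) Under (A2′), for any $\tau\le T_{\mathcal P}$, there are two forecasts with respective errors*
$$U\le C\Big(1+\frac{T_{\mathcal F}}\tau\Big)\bar\varepsilon+\frac{\rho T_{\mathcal F}^2}6\qquad\text{and}\qquad U\le C\bar\varepsilon+\eta T_{\mathcal F}.$$
*The one with the smaller bound has $U\le C\bar r$.*

*(b) Under (A2), for $T_{\mathcal P}/4\le\tau\le T_{\mathcal P}$, there is a forecast with $U\le C(1+T_{\mathcal F}/T_{\mathcal P})\bar\varepsilon$.*

*Proof.* (a) Apply Lemma 7 at times $1$ and $1-\tau$. The first forecast is the linear extrapolation from the TWA analysis, computed with the window $w$:
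$$\hat\zeta_\mu(1+u):=z_\mu(1)+\frac u\tau\big(z_\mu(1)-z_\mu(1-\tau)\big).$$
Its sampling error is at most $C(1+2u/\tau)\bar\varepsilon$. By (A2′), the vector
$$p(1+u)-p(1)-\frac u\tau\big(p(1)-p(1-\tau)\big)$$
has $\ell_1$-norm at most $\rho u^2$. Its entries sum to zero, so its inner product with $G(\mu)\in[0,1]^H$ has absolute value at most $\rho u^2/2$. Averaging over $u\in[0,T_{\mathcal F}]$ gives the first bound. The constant forecast $z_\mu(1)$ gives the second by (A1).

(b) Choose $\hat f_\mu\in\mathcal V_\tau$ to minimize $\operatorname{dist}_\mu(f)+|f(1)-z_\mu(1)|$ to within $1/m$. By Lemmas 1, 6 and 7, the true curve is feasible and has objective value at most $C\bar\varepsilon$. The difference $d$ between the fitted and true curves therefore satisfies $\|d\|_*+|d(1)|\le C\bar\varepsilon$. Lemma 5(ii) finishes the proof. □

Together, Theorems 1(a) and 2(b) remove every nonvanishing term of (1) for every admissible lag.

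### A.5 Statement and Proof of Theorem 3

**Theorem 3.** *Fix binary labels, any snapshots with $v_e\ge1$, any $H\ge2$ and $\delta\le1/16$. Consider any learner as in Lemma 8.*

*(a) For all $\eta,\rho\ge0$ and $\tau\le T_{\mathcal P}$, some distribution satisfying (A1) and (A2) causes excess risk at least $c\min\{1,r\}$ with probability at least $\delta$.*

*(b) The same holds with (A2′) in place of (A2) and $\bar r$ in place of $r$.*

*(c) Fix $\eta,\rho,T_{\mathcal F}>0$ and $\bar\tau>T_{\mathcal P}/2$. There are $c_0>0$ and two distributions, each satisfying (A1) and (A2) for some lag at most $\bar\tau$, with the following property. For every $m$, a learner that is not told the lag has excess risk at least $c_0$ with probability at least $1/2$ under one of them.*

*Proof.* Components beyond the first two receive weight zero. All the assumptions are preserved when a profile is multiplied by $\lambda\in(0,1]$. For (a) and (b), it therefore suffices to give profiles for Lemma 8.

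**(a)** Take $q(t):=\varepsilon/8+\min\{\eta,\varepsilon/8\}\,t$. It satisfies (A1), and it satisfies (A2) because it is affine. We have $q\le\varepsilon/4$ on the past, $\sup q\le2E_{\mathcal F}q$ and $E_{\mathcal F}q\ge r/16$.

**(b)** If $\eta<\varepsilon$, then $\bar r\le2\varepsilon+\eta T_{\mathcal F}\le2r$, and (a) applies. Suppose $\eta\ge\varepsilon$, so that $w=(\varepsilon/\eta)^{2/3}$ and $\eta w\ge\bar\varepsilon/2$. Define
$$q_1(t):=\begin{cases}\frac\eta4(t-1+w)_+,&t\le1,\\[2pt]\frac\eta4\big(w+\min\{1,w/\tau\}(t-1)\big),&t>1,\end{cases}\qquad q_2(t):=\min\Big\{\rho,\frac\eta{2T_{\mathcal F}}\Big\}(t-1)_+^2.$$
Both are $\eta$-Lipschitz on $[0,T]$. The future slope of $q_1$ equals $(q_1(1)-q_1(1-\tau))/\tau$, so $q_1$ satisfies (A2′). So does $q_2$, because its coefficient is at most $\rho$.

Also $E_{\mathcal P}q_1^2=\eta^2w^3/48=\varepsilon^2/48$, $E_{\mathcal P}q_2^2=0$ and $\sup q_i\le3E_{\mathcal F}q_i$. Finally,
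$$E_{\mathcal F}q_1\ge c\big(\bar\varepsilon+\min\{\eta T_{\mathcal F},\bar\varepsilon T_{\mathcal F}/\tau\}\big),\qquad E_{\mathcal F}q_2\ge\tfrac16\min\{\eta T_{\mathcal F},\rho T_{\mathcal F}^2\}.$$
Since $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$ for nonnegative numbers, one of these two means is at least $c\bar r$.

**(c)** Choose $1/2<\tau_1<\tau_2<\min\{\bar\tau,1\}$. Let $b$ be a smooth function that is positive on $(1-\tau_1,\tau_1)$ and zero elsewhere. For $t\in[\tau_i,1]$ we have $b'(t)=b(t)=b(t-\tau_i)=0$. Hence, for both $i$, the function $b$ solves
$$q'(t)=\frac{q(t)-q(t-\tau_i)}{\tau_i}\tag{9}$$
on $[\tau_i,1]$. Let $q_i$ equal $b$ on $[0,1]$, and continue it by (9). Then $q_i$ is $C^1$, and (9) shows that it is $C^2$. For $1\le t\le1+\tau_1$, solving (9) gives
$$q_i(t)=-\frac1{\tau_i}\int_1^te^{(t-s)/\tau_i}\,b(s-\tau_i)\,ds.$$
For $s$ just above $1$, we have $b(s-\tau_1)>0$ and $b(s-\tau_2)=0$. So there is $t_*\in(1,T)$ with $q_1(t_*)<0=q_2(t_*)$.

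Put $\tilde q_i:=\lambda(q_i-q_1(t_*)/2)$, which still solves (9). By Taylor's theorem, the left side of (A2) with lag $\tau_i$ is at most $\frac12(t'-t)\sup_{[0,T]}|\tilde q_i''|$. For small $\lambda>0$, each $\tilde q_i$ therefore satisfies (A1), (A2) and $|\tilde q_i|\le1$ on $[0,T]$. The two profiles agree on the past. On some future interval $J$ they satisfy $\tilde q_1\le-c_1$ and $\tilde q_2\ge c_1$, with $c_1>0$.

Use one shattered input, labeled $+1$ by the first component and $-1$ by the second. The mixing vectors $p^{\tilde q_1}$ and $p^{\tilde q_2}$ give identical sample laws and opposite optimal labels on $J$. The two excess risks of any classifier thus sum to at least $c_1|J|/T_{\mathcal F}$. Taking $c_0$ to be half this amount proves the claim. □

### A.6 Statement and Proof of Theorem 4

Finally, we drop (A1) and (A2). For $L\ge4$, let $\mathcal U_L$ consist of the functions $f\in C[0,\infty)$ that satisfy
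$$f(t)=(k*f)(t):=\int k(s)f(t-s)\,ds\qquad(t\ge T_{\mathcal P}/2)$$
for some signed kernel $k$ that vanishes outside $[0,T_{\mathcal P}/2]$ and has total variation at most $L/T_{\mathcal P}$ as a function on $\mathbb R$. The learner is not told $k$.

**Theorem 4.** *Let $p$ be any measurable mixing path, and run RCF without clipping in one of two ways:*

- *with a family from Theorem 1, in which case put $\Gamma:=g^{-2}(1+T_{\mathcal F}/T_{\mathcal P})$;*
- *with $\mathcal V=\mathcal U_L$, in which case put $\Gamma:=L^2\exp(L^2T_{\mathcal F}/T_{\mathcal P})$.*

*With probability at least $1-\delta$,*
$$U\le\inf_{\tilde p}\Big\{C\Gamma\big(\varepsilon+E_{\mathcal P}\|p-\tilde p\|_1\big)+E_{\mathcal F}\|p-\tilde p\|_1\Big\}.$$
*The infimum is over paths $\tilde p:[0,\infty)\to\mathbb R^H$ whose coordinates belong to $\mathcal V$ with a common lag or kernel.*

*Proof.* We first show that any $f_1,f_2\in\mathcal V$ satisfy
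$$|f_1(t)-f_2(t)|\le C\Gamma\|f_1-f_2\|_*\qquad(1\le t\le T).\tag{10}$$
For the families of Theorem 1, this follows from Lemma 5 as in Sec. A.3.

For $\mathcal U_L$, let $k_1,k_2$ be the two kernels. They satisfy $|k_i|\le L/2$ and $\|k_i\|_1\le L/4$. The kernel $k:=k_1+k_2-k_1*k_2$ is supported in $[0,1]$ and has total variation at most $2L+L^2/4\le L^2$. Since convolutions commute, $d:=f_1-f_2$ satisfies $d=k*d$ on $[1,\infty)$. That is,
$$d(t)=\int_0^1k(t-s)d(s)\,ds+\int_1^tk(t-s)d(s)\,ds.$$
Integration by parts bounds the first integral by $2L^2\|d\|_*$ in absolute value. Grönwall's inequality then gives $|d(t)|\le2L^2e^{L^2(t-1)}\|d\|_*$, which proves (10).

Now fix $\mu$ and $\tilde p$. The curve $f:=G(\mu)\cdot\tilde p$ belongs to $\mathcal V$, and $|f-\zeta_\mu|\le\|p-\tilde p\|_1$ pointwise. Lemma 6 gives
$$\|\hat f_\mu-f\|_*\le C\varepsilon+2E_{\mathcal P}\|p-\tilde p\|_1.$$
Apply (10), add the error $|f(t)-\zeta_\mu(t)|$, take the supremum over $\mu$, and average over future times. □

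**Examples.** Take $T_{\mathcal P}=1$, and suppose that $\chi(d/dt)\,p=0$ for an unknown real monic polynomial $\chi$ of degree $n\ge1$ with coefficients bounded by $\Lambda$. Let $\psi(s)$ be $\mathbf 1\{s\ge0\}s^{n-1}/(n-1)!$ times a fixed smooth cutoff that equals one near $0$ and vanishes for $s\ge1/2$.

As a distribution, $\chi(d/dt)\psi$ equals the unit point mass at zero minus a kernel $k$. This kernel is supported in $[0,1/2]$, and its total variation is bounded in terms of $n$ and $\Lambda$. Since $p-k*p=\psi*\chi(d/dt)p=0$, the coordinates of $p$ lie in $\mathcal U_L$ with a common kernel, for some $L=L(n,\Lambda)$.

This includes polynomial trends plus sinusoids with unknown bounded frequencies. By the Cayley–Hamilton theorem, it also includes mixing weights that follow an unknown continuous-time Markov chain with bounded rates. For fixed $n$, $\Lambda$ and $T_{\mathcal F}/T_{\mathcal P}$, RCF has excess risk $O(\varepsilon)$ on all such shifts. The constant profile $q=\varepsilon/4$ in Lemma 8 shows that this order cannot be improved over $\mathcal U_L$.
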